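# When Does the Three-Variable Maximal Information Coefficient Vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi and Baraniuk suggested extending the maximal information coefficient (MIC) to three variables through the generalized mutual information of a grid, and proposed uniform partitioning to make such extensions affordable. This information is a difference of two nonnegative terms, and it can vanish on strongly dependent variables. We ask when it vanishes on all grids at once. If at least one variable has no atoms, we prove that this happens exactly when one variable is independent of the other two. No density or smoothness is assumed. Three bins per axis suffice, and two do not. Uniform grids do not suffice, however fine they are. The proof rests on Ax's functional transcendence theorem.

## I. Introduction

Some relationships in a large dataset involve three variables and cannot be seen in any pair. A score for such relationships should ignore a related pair accompanied by an unrelated third variable. We say that $(X,Y,Z)$ *splits* if one of the variables is independent of the pair formed by the other two. By analogy with Rényi's axioms for two variables [1], one would like a score with the following properties:

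- It is symmetric and takes values in $[0,1]$.
- It is unchanged by continuous, strictly increasing transformations of each variable.
- It equals zero if and only if the triple splits.

The MIC [2] scores a pair by the largest normalized mutual information of a grid. Its population version [3] vanishes exactly under independence. The authors of [4] considered carrying this construction to three variables by maximizing the *generalized mutual information*

$$
\begin{aligned}
I(P;Q;R)={}&H(P)+H(Q)+H(R)\\
&-H(P,Q)-H(P,R)-H(Q,R)+H(P,Q,R),
\end{aligned}\tag{1}
$$

where $P,Q,R$ are the bins containing $X,Y,Z$. The cost of this maximization was one motivation for their uniform MIC (U-MIC), which uses bins of equal width. They did not study what the three-variable score detects.

The quantity (1), also called co-information or, up to sign, interaction information, goes back to McGill [5]. It vanishes when the triple splits, but the converse is known to fail [6]. The authors of [7] interpret it as redundancy minus synergy, two contributions that can cancel.

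Other approaches have different zero sets. The coefficient in [8] uses total correlation, which is already positive when a single pair is dependent. Requiring (1) and all the pairwise informations to vanish characterizes mutual independence [9].

The closest approach to our goal is the Lancaster interaction, for which the authors of [10] constructed a kernel test. It vanishes on every triple that splits. As they point out, it also vanishes on some that do not.

In this paper we show that the cancellation in (1) cannot persist over all grids unless the triple splits, provided that one variable has no atoms. Hence the grid supremum of $|I(P;Q;R)|$, normalized as in the MIC, has all three properties above. We have not found this question in earlier work. We also show that uniform partitioning loses the third property, although in two variables it detects every dependence.

Section II states the main theorem and reduces it to small tables, and Section III proves it. Section IV gives counterexamples, a linear-time detector, and a version for more variables. Section V concludes.

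## II. The Three-Variable MIC

### A. Definition and Properties

Let $X,Y,Z$ be real random variables with joint law $\mu$. An $\ell_x\times\ell_y\times\ell_z$ *grid* cuts the axes into $\ell_x$, $\ell_y$ and $\ell_z$ intervals of the form $(a,b]$, the outer ones being unbounded. Bins of probability zero are allowed. Logarithms are natural, and $\phi(t)=t\log t$ with $\phi(0)=0$.

The expression (1) is symmetric and equals $I(P;R)-I(P;R\mid Q)$. Both terms lie between $0$ and $I(P,Q;R)$, so

$$
|I(P;Q;R)|\le I(P,Q;R)\le\log\ell_z. \tag{2}
$$

The same holds for the other two axes. We define

$$
\mathrm{MIC}_3(X,Y,Z)=\sup\frac{|I(P;Q;R)|}{\log\min(\ell_x,\ell_y,\ell_z)},
$$

where the supremum is over grids with at least two bins per axis. The first two properties in Section I are immediate.

The absolute value is needed. If $X$ and $Y$ are independent, then $I(P;Q;R)=-I(P;Q\mid R)\le0$ on every grid, even when $Z$ is a function of $(X,Y)$.

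**Theorem II.1.** *Suppose that at least one of $X,Y,Z$ has no atoms. The following are equivalent:*

1. *$(X,Y,Z)$ splits.*
2. *$\mathrm{MIC}_3(X,Y,Z)=0$.*
3. *$I(P;Q;R)=0$ on every $3\times3\times3$ grid.*

By (2), the first statement implies the second, which clearly implies the third. It remains to show that the third implies the first.

### B. Reduction to Local Tables

Take a box of positive probability, possibly unbounded, and cut each of its sides once. We call the conditional distribution on the eight resulting cells a *local table*.

**Lemma II.2.** *If $I(P;Q;R)=0$ on every $3\times3\times3$ grid, then every local table has zero generalized mutual information.*

*Proof of Lemma II.2.* Sending cuts to infinity extends the hypothesis to grids with at most three bins per axis. For a function $g$ of intervals, let $\Sigma_Tg$ be its sum over the partition with cut set $T$, where infinite cuts are ignored. For $a<t<b$,

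$$
\Delta g:=g(a,t]+g(t,b]-g(a,b]=\big(\Sigma_{\{a,t\}}+\Sigma_{\{t,b\}}-\Sigma_{\{a,b\}}-\Sigma_{\{t\}}\big)g.
$$

Take this signed combination of partitions on each axis, and add up (1) over the resulting 64 grids. The four coefficients sum to zero, so every entropy that omits an axis cancels. We obtain

$$
-\Delta_x\Delta_y\Delta_z\,\phi\big(\mu(J_x\times J_y\times J_z)\big)=0.
$$

Let $m$ be the probability of the box. We have $\phi(mu)=m\phi(u)+u\phi(m)$, and $\Delta$ annihilates additive functions of intervals. Hence the left side is $m$ times the generalized mutual information of the local table. ∎

**Lemma II.3.** *If every local table splits, then $(X,Y,Z)$ splits.*

*Proof of Lemma II.3.* View a three-way table as a sequence of nonnegative matrices $c_1,\dots,c_k$. It splits exactly when the matrices are multiples of one matrix, or all have the form $uw_j^{\mathsf T}$ with a common $u$, or all have the form $u_jw^{\mathsf T}$ with a common $w$.

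Suppose that the pair $(\sum_{j\in J}c_j,\sum_{j\in J'}c_j)$ splits for all adjacent index intervals $J,J'$. We claim that the whole sequence splits. We may delete zero matrices and merge consecutive proportional ones. If at most one matrix remains, we are done.

Otherwise, any two consecutive matrices have rank one and share either their column space or their row space, but not both. Say $c_1$ and $c_2$ share their column space, and suppose that $c_j$ is the first matrix with a different one. Then $c_j$ shares its row space with $c_{j-1}$, and also with $c_{j-2}+c_{j-1}$. Thus $c_{j-2}$ and $c_{j-1}$ share both spaces, a contradiction. This proves the claim.

Applying the claim along the three axes in turn shows that the table of every grid splits. Take nested grids that generate the Borel sets. The same variable splits off for infinitely many of them, so it is independent of the other two. ∎

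## III. Proof of the Main Theorem

### A. Two Binary Variables and One Continuous Variable

For a real $2\times2$ table $v$, let $v_s$, $s\in\{0,1,*\}^2$, denote its four entries, four margins and total. A star indicates summation over that index. Put $\epsilon_s=-1$ for the four margins and $\epsilon_s=1$ otherwise. Every real table satisfies

$$
\sum_s\epsilon_sv_s=0. \tag{3}
$$

For a nonnegative table $v$, define

$$
\Psi(v)=\sum_s\epsilon_s\phi(v_s),\qquad B_v(q,r)=\sum_{s:\,v_s>0}\epsilon_s\frac{q_sr_s}{v_s}.
$$

The number $\Psi(v)$ is the total of $v$ times the mutual information of the normalized table. Hence $\Psi$ is continuous, nonnegative and homogeneous of degree one, and it vanishes exactly when $\det v=0$. The form $B_v$ is its Hessian on tables supported where $v$ is, and is homogeneous of degree $-1$ in $v$.

Let $p$ be a Borel map from $[0,1]$ to the $2\times2$ probability tables. Put

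$$
\gamma(z)=\int_0^zp(u)\,du,\qquad v(a,b)=\gamma(b)-\gamma(a).
$$

Throughout this section we assume that

$$
\Psi(v(a,b))=\Psi(v(a,t))+\Psi(v(t,b))\qquad(0\le a<t<b\le1). \tag{4}
$$

The core of the theorem is the following solution of this functional equation.

**Proposition III.1.** *Under (4), either $\det v(a,b)=0$ for all $a<b$, or $p$ is constant almost everywhere.*

We will show that $B_{v(a,b)}$ vanishes on the span of $p(a)$ and $p(b)$, and then use the signature of this form. Call $z\in(0,1)$ *regular* if $\gamma'(z)=p(z)$. Almost every point is regular. If $z$ is a regular endpoint of $(a,b)$ and $p_s(z)>0$, then $v_s(a,b)>0$.

**Lemma III.2.** *Let $a$ be regular and $q=p(a)$. For every $b>a$,*

$$
\sum_{s:\,q_s>0}\epsilon_sq_s\log\frac{v_s(a,b)}{q_s}=0. \tag{5}
$$

*If $b$ is also regular, then*

$$
B_{v(a,b)}(p(a),p(b))=0. \tag{6}
$$

*Proof of Lemma III.2.* By (4) and homogeneity,

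$$
\frac{\Psi(v(a,b))-\Psi(v(a+\tau,b))}{\tau}=\Psi\Big(\frac{v(a,a+\tau)}{\tau}\Big).
$$

Indices with $v_s(a,b)=0$ contribute nothing on the left. Letting $\tau\downarrow0$ gives

$$
\sum_{s:\,q_s>0}\epsilon_sq_s\big(1+\log v_s(a,b)\big)=\Psi(q).
$$

By (3), this is (5). Differentiating (5) in $b$ gives (6). ∎

### B. The Hessian Identity

We need the analogue of (6) with both arguments equal to $p(a)$. Since $p$ is only measurable, we cannot differentiate (5) in $a$. We use algebraic derivations instead.

An *exponential derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ such that

$$
\partial(xy)=x\,\partial y+y\,\partial x,\qquad \partial e^x=e^x\,\partial x.
$$

Its kernel is a field, and $\partial\log x=\partial x/x$ for $x>0$. We use the following special case of Ax's theorem. The idea of applying it to derivations of the real field is taken from work on exponential algebraicity, such as [12].

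**Theorem III.3** (Ax [11, Theorem 3]). *Let $\partial$ be an exponential derivation with kernel $C$. If $\nu\ge1$ and $\partial y_1,\dots,\partial y_\nu$ are linearly independent over $\mathbb Q$, then $C(y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu})$ has transcendence degree at least $\nu+1$ over $C$.*

**Lemma III.4.** *Let $A\subset\mathbb R$ be countable. For almost every $z$ there is an exponential derivation $\partial$ that vanishes on $A$ and satisfies $\partial(\gamma_s(z))=p_s(z)$ for all $s$.*

*Proof of Lemma III.4.* The real exponential field, with constants added for the elements of $A$, is o-minimal and model complete [13]. By "definable" we mean definable in this structure without further parameters. There are countably many definable functions. We use three facts from [14, Sections 1.1 and 2.1]:

- Definable closure is a pregeometry. In particular, each coordinate of a tuple is the value of a definable function at a maximal independent subtuple.
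- A definable function is $C^1$ near every independent tuple.
- Arbitrary real values prescribed on an independent tuple extend to a derivation of $\mathbb R$ that vanishes on definable constants and satisfies $\partial f(u)=\nabla f(u)\cdot\partial u$ whenever $f$ is definable and $C^1$ near $u$. (Extend the tuple to a basis and apply Corollary 2.5 and Lemma 2.13 there.)

For each entry $\gamma_{ij}$, each possibly empty subtuple $\tilde\gamma$ of the four entries, and each definable $f$, consider the set

$$
\{z:\gamma_{ij}(z)=f(\tilde\gamma(z))\}.
$$

Discard the isolated points of all these sets, which are countable in number. Discard also the irregular points.

At a remaining point $z$, choose a maximal independent subtuple $\tilde\gamma(z)$. Prescribe $\partial(\tilde\gamma(z))=\tilde\gamma'(z)$ and extend $\partial$ as above. The result is an exponential derivation vanishing on $A$.

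Each other entry satisfies $\gamma_{ij}(z)=f(\tilde\gamma(z))$ with $f$ definable and $C^1$ near $\tilde\gamma(z)$. The same equality holds along a sequence of other points converging to $z$, and both sides are differentiable at $z$. Therefore

$$
p_{ij}(z)=\nabla f(\tilde\gamma(z))\cdot\tilde\gamma'(z)=\partial(\gamma_{ij}(z)).
$$

The margins and the total follow by additivity. ∎

**Proposition III.5.** *For almost every $a$,*

$$
B_{v(a,b)}(p(a),p(a))=0\quad\text{for all }b>a. \tag{7}
$$

*Likewise, for almost every $b$, $B_{v(a,b)}(p(b),p(b))=0$ for all $a<b$.*

*Proof of Proposition III.5.* The second statement follows from the first by the reflection $z\mapsto1-z$. We prove the first in two steps.

*Step 1: the left side of (7) does not depend on $b$.*

Choose a basis of the rational span of the entries of $p(a)$ and clear denominators. This gives

$$
p(a)=\sum_{j=1}^mc_j(a)\,r_j,
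$$

where the $r_j$ are linearly independent integer tables and the real numbers $c_j(a)$ are linearly independent over $\mathbb Q$. There are countably many possible tuples $(r_1,\dots,r_m)$. We fix one and work on the Borel set $E$ of regular points that have such a representation with this tuple.

For $a\in E$, we have $p_s(a)=0$ exactly when $r_{j,s}=0$ for all $j$. In the sums below we omit these indices $s$. For $a\in E$ and regular $b>a$, put

$$
h_j(a,b)=\sum_s\epsilon_sr_{j,s}\log v_s(a,b),\qquad
w_j(a,b)=\sum_s\epsilon_s\frac{r_{j,s}\,p_s(b)}{v_s(a,b)}.
$$

Equation (6) becomes

$$
\sum_jc_j(a)\,w_j(a,b)=0. \tag{8}
$$

The formula for $w_j(\cdot,b)$ makes sense in a neighborhood of $a$. Its derivative at $a$ is

$$
w_j'(a,b)=\sum_s\epsilon_s\frac{r_{j,s}\,p_s(a)\,p_s(b)}{v_s(a,b)^2}.
$$

Let $N$ be the Borel set of these pairs $(a,b)$ for which some $w_j'(a,b)$ is nonzero, and let $N_b$ be its section at $b$. We claim that $N$ has measure zero.

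Suppose not. The set of tuples $(a_1,\dots,a_4,b)$ with every $a_k\in N_b$ then has measure $\int|N_b|^4\,db>0$. For such a tuple, define

$$
V_0=\{0\},\qquad V_k=\operatorname{span}_{\mathbb Q}\{w_j(a_i,b):i\le k,\ j\le m\}.
$$

Each point of $N_b$ is isolated in its level set of the map $(w_j(\cdot,b))_{j\le m}$. Each level set therefore meets $N_b$ in a countable set. Since $V_{k-1}$ is countable, for fixed $b,a_1,\dots,a_{k-1}$ only countably many $a_k\in N_b$ give $V_k=V_{k-1}$. By Fubini's theorem, almost every tuple under consideration satisfies the Borel condition

$$
V_0\subsetneq V_1\subsetneq V_2\subsetneq V_3\subsetneq V_4. \tag{9}
$$

Fix $a_1,\dots,a_4$ for which this holds on a set of $b$ of positive measure. Apply Lemma III.4 with $A$ consisting of the numbers $c_j(a_k)$ and the entries of the $\gamma(a_k)$. We obtain one such $b$ and an exponential derivation $\partial$, with kernel $C\supset A$, such that

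$$
\partial\big(v_s(a_k,b)\big)=p_s(b),\qquad\text{and hence}\qquad\partial\big(h_j(a_k,b)\big)=w_j(a_k,b).
$$

Build a rational basis of $V_4$ in four stages, adding some of the $w_j(a_k,b)$ at stage $k$ to obtain a basis of $V_k$. Write this basis as $\partial y_1,\dots,\partial y_\nu$, where the $y_l$ are the corresponding numbers $h_j(a_k,b)$.

Expand (8), taken at $a_k$, in this basis. The result is a $C$-linear relation involving only elements added up to stage $k$. By (9), some element was added at stage $k$. Its coefficient is a nontrivial rational combination of the $c_j(a_k)$, so it is nonzero. The four relations are therefore triangular, and hence linearly independent.

A relation $\sum_l\lambda_l\,\partial y_l=0$ with $\lambda_l\in C$ says that $\sum_l\lambda_ly_l\in C$. It follows that $C(y_1,\dots,y_\nu)$ has transcendence degree at most $\nu-4$ over $C$.

Each $e^{y_l}$ is a product of integer powers of the numbers $\gamma_s(b)-\gamma_s(a_k)$. All the $e^{y_l}$ thus lie in the field generated over $C$ by the four entries of $\gamma(b)$. Adjoining them raises the transcendence degree to at most $\nu$. This contradicts Theorem III.3, so $N$ has measure zero.

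Consequently, for almost every $a\in E$ and almost every $b>a$,

$$
\frac{d}{db}B_{v(a,b)}(p(a),p(a))=-\sum_jc_j(a)\,w_j'(a,b)=0.
$$

The function being differentiated is locally Lipschitz on $(a,1]$, so it is constant.

*Step 2: the constant is zero.*

Apply Lemma III.4 with $A$ consisting of the entries of $\gamma(b)$ for all rational $b$. For almost every regular $a$, writing $q=p(a)$, we obtain an exponential derivation with

$$
\partial\big(v_s(a,b)\big)=-q_s\quad\text{for all rational }b>a.
$$

Put $\dot q_s=\partial q_s$. These numbers do not depend on $b$, and $\dot q_s=0$ whenever $q_s=0$. By (3), $\sum_s\epsilon_s\dot q_s=0$. Applying $\partial$ to (5) gives

$$
\sum_{s:\,q_s>0}\epsilon_s\dot q_s\log\frac{v_s(a,b)}{q_s}-B_{v(a,b)}(q,q)-\sum_s\epsilon_s\dot q_s=0.
$$

Hence, for rational $b>a$,

$$
B_{v(a,b)}(q,q)=\sum_{s:\,q_s>0}\epsilon_s\dot q_s\log\frac{v_s(a,b)}{(b-a)\,q_s}.
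$$

Since $a$ is regular, the right side tends to zero as $b\downarrow a$. Together with Step 1, this proves (7). ∎

### C. Completion of the Proof

**Lemma III.6.** *Let $v$ be a probability table with $\det v\ne0$. Let $q$ and $r$ be probability tables that vanish wherever $v$ does.*

*(a) If $B_v(q,q)=B_v(q,r)=B_v(r,r)=0$, then $q-v$ and $r-v$ are linearly dependent.*

*(b) If $B_{v+tq}(q,q)=0$ for all sufficiently small $|t|$, then $q=v$.*

*Proof of Lemma III.6.* All expectations are under $v$. Let $\xi$ and $\eta$ be the row and column variables, standardized to mean zero and variance one. Since $\det v\neq0$, this is possible, and their correlation $\rho$ is nonzero. On the support of $v$, define the mean-zero functions $f=q/v-1$ and $g=r/v-1$.

(a) By (3), $B_v(v,\cdot)$ vanishes on tables supported where $v$ is. Also $\mathbb E[f\mid\xi]=\mathbb E[f\xi]\,\xi$, and similarly for $\eta$. Hence

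$$
B_v(q,r)=B_v(q-v,r-v)=\mathbb E[fg]-\mathbb E[f\xi]\,\mathbb E[g\xi]-\mathbb E[f\eta]\,\mathbb E[g\eta].
$$

On mean-zero functions, the quadratic form $(\mathbb E[f\xi])^2+(\mathbb E[f\eta])^2$ has one eigenvalue $1+|\rho|$, and its other eigenvalues are at most $1-|\rho|$. The displayed form is thus positive definite on a hyperplane. It cannot vanish identically on a two-dimensional subspace.

(b) Put $\theta_s=q_s/v_s$. The hypothesis reads

$$
\sum_{s:\,v_s>0}\epsilon_sv_s\frac{\theta_s^2}{1+t\theta_s}=0.
$$

The functions $1/(1+t\theta)$ for distinct $\theta>0$ are linearly independent. So the signed measure $\sum_s\epsilon_sv_s\delta_{\theta_s}$ vanishes on $(0,\infty)$. By (3) its total mass is zero, so it vanishes entirely. After a shift by one, this says

$$
\operatorname{Law}(f)+\delta_0=\operatorname{Law}(\mathbb E[f\mid\xi])+\operatorname{Law}(\mathbb E[f\mid\eta]).
$$

One of the two conditional expectations, say $\mathbb E[f\mid\eta]$, must take the value zero. It is a multiple of $\eta$, which never vanishes, so it is identically zero.

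Then $f$ and $\mathbb E[f\mid\xi]$ have the same law and hence the same variance. This forces $f=\lambda\xi$ for some $\lambda$. Finally, $0=\mathbb E[f\eta]=\lambda\rho$ gives $f=0$. ∎

*Proof of Proposition III.1.* Suppose that some $v(a,b)$ has nonzero determinant. By (4), $\Psi(v(a,b))$ cannot decrease when the interval grows. So $\det v(0,1)\ne0$, and $\det v(a,1)\ne0$ for all small $a$.

Fix such an $a$ that is regular and satisfies (7). Put

$$
q=p(a),\qquad \bar p(b)=\frac{v(a,b)}{b-a}.
$$

The set of $b>a$ with $\det\bar p(b)\ne0$ is an interval $(b_0,1]$.

Consider an open subinterval of it on which $\bar p\ne q$. By (6), Proposition III.5 and Lemma III.6(a), the derivative

$$
\bar p\,'(b)=\frac{p(b)-\bar p(b)}{b-a}
$$

is almost everywhere a multiple of $\bar p(b)-q$. The locally Lipschitz function $(\bar p-q)/\|\bar p-q\|$ is therefore constant on the subinterval.

If $\bar p$ were not constant there, it would sweep a segment of a ray starting at $q$. Let $u$ be an interior point of this segment. For small $|t|$, the table $(u+tq)/(1+t)$ lies on the segment, so (7) gives $B_{u+tq}(q,q)=0$. Lemma III.6(b) then gives $u=q$, a contradiction.

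Thus $\bar p$ is constant on each component of $\{b\in(b_0,1]:\bar p(b)\ne q\}$. By continuity it is constant on all of $(b_0,1]$. If $b_0>a$, continuity would also give $\det\bar p(b_0)\ne0$, which is false. So $b_0=a$, and $p$ is almost everywhere constant on $(a,1]$. Since $a$ can be taken arbitrarily small, the proposition follows. ∎

*Proof of Theorem II.1.* Assume the third statement. By symmetry, suppose that $Z$ has no atoms. By Lemma II.3, it suffices to show that a given local table splits.

Let $K$ be the $(x,y)$-rectangle of its box, and condition on $(X,Y)\in K$. The conditional distribution function $F$ of $Z$ is continuous, so $U=F(Z)$ is uniform on $[0,1]$. Up to null sets, the interval events of $U$ are exactly those of $Z$.

Let $p(z)$ be the conditional law, given $U=z$, of the two binary variables defined by the cuts of $K$. Since $I(P;Q;R)=I(P;Q)-I(P;Q\mid R)$, Lemma II.2 gives (4).

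Up to normalization, the given local table has two layers $v(a,t)$ and $v(t,b)$, where $a\le t\le b$. We apply Proposition III.1. If $p$ is constant almost everywhere, the layers are proportional. Otherwise both layers and their sum have rank at most one, so the layers have a common left factor or a common right factor. In either case the local table splits. ∎

## IV. Examples and Consequences

### A. Uniform and Coarse Partitions

For two variables on $[0,1]^2$, zero mutual information on all uniform grids implies independence, because dyadic intervals generate the Borel sets. The three-variable analogue fails.

**Proposition IV.1.** *There is a law on $[0,1]^3$ with a bounded density and uniform marginals such that all three pairs are dependent, but $I(P;Q;R)=0$ on every uniform grid of $[0,1]^3$. Moreover, the hypothesis on atoms in Theorem II.1 cannot be dropped.*

*Proof of Proposition IV.1.* With probability $\lambda$, let $\beta_1,\beta_2,\beta_3$ be three copies of a fair bit. Otherwise let them be uniform on the four triples of even parity. Each bit is fair, and each pair has correlation $\lambda$.

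The value $I(\beta_1;\beta_2;\beta_3)$ is $-\log2$ at $\lambda=0$ and $\log2$ at $\lambda=1$. Choose $\lambda\in(0,1)$ at which it is zero. The bits do not split, although (1) vanishes on all their grids. This proves the second assertion.

Now let $(X,Y,Z)$ have coordinates $(\beta_i+U_i)/2$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the bits. Partition the $x$-axis into $\ell$ equal bins. Every bin reveals $\beta_1$, except the middle bin when $\ell$ is odd. That bin has probability $1/\ell$ under either value of $\beta_1$.

Hence, whenever $(\beta_1,W)$ is independent of $U_1$,

$$
I(P;W)=\kappa_\ell\,I(\beta_1;W),
$$

where $\kappa_\ell=1$ for even $\ell$ and $\kappa_\ell=1-1/\ell$ for odd $\ell$. Apply this to the three terms of $I(P;Q;R)=I(P;Q)+I(P;R)-I(P;Q,R)$, and repeat on the other axes. We get

$$
I(P;Q;R)=\kappa_{\ell_x}\kappa_{\ell_y}\kappa_{\ell_z}\,I(\beta_1;\beta_2;\beta_3)=0.\qquad∎
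$$

For this law the population three-variable U-MIC is zero, while $\mathrm{MIC}_3>0$ by Theorem II.1. Since the marginals are uniform, bins of equal probability fail as well.

**Proposition IV.2.** *Theorem II.1 fails with $2\times2\times2$ grids in place of $3\times3\times3$ grids, even for positive densities.*

*Proof of Proposition IV.2.* Let $\psi$ equal $1$ on $(0,\frac12]$, $-1$ on $(\frac12,1]$, and $0$ elsewhere. Consider the following density on the unit cube:

$$
1+\tfrac12\psi(x)\psi(2y)+\tfrac12\psi(2y-1)\psi(z).
$$

The pairs $(X,Y)$ and $(Y,Z)$ are both dependent, so the triple does not split.

Cut the $y$-axis once. If the cut is at most $\frac12$, then $\psi(2y-1)$ integrates to zero on both bins, and $R$ is independent of $(P,Q)$. Otherwise $P$ is independent of $(Q,R)$. In both cases $I(P;Q;R)=0$. ∎

The Lancaster interaction

$$
\mu-\mu_{XY}\mu_Z-\mu_{XZ}\mu_Y-\mu_{YZ}\mu_X+2\mu_X\mu_Y\mu_Z
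$$

of this last law is also zero. So $\mathrm{MIC}_3$ detects relationships that the Lancaster interaction misses.

### B. A Linear-Time Detector

The speed of uniform partitioning can be kept if the uniform bins on each axis are merged into three intervals. Let $D$ consist of $n$ independent samples from a law on $[0,1]^3$, and put $L=\lfloor n^{1/6}\rfloor$. Let $T_n$ be the largest empirical value of $|I(P;Q;R)|$ over the $3\times3\times3$ grids with cuts in $\{0,1/L,\dots,1\}$.

There are $\binom{L+1}{2}^3\le n$ such grids. Using cumulative cell counts, $T_n$ can be computed in $O(n)$ operations. We report a three-way relationship when

$$
T_n>\frac{30\log(n+1)}{n}.
$$

**Corollary IV.3.** *Suppose that one variable has no atoms. If the triple splits, the probability of a report is at most $n^{-2}$. Whether or not it splits, the decision is almost surely correct for all large $n$.*

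*Proof of Corollary IV.3.* Suppose that, say, $Z$ is independent of $(X,Y)$. On a fixed grid, let $\hat\pi$ and $\pi$ be the empirical and true tables. Since $\pi$ is a product, (2) gives

$$
|\hat I(P;Q;R)|\le\hat I(P,Q;R)\le \mathrm{KL}(\hat\pi\,\|\,\pi).
$$

The method of types [15, Theorem 11.2.1] gives $\mathbb P\{\mathrm{KL}(\hat\pi\|\pi)>t\}\le(n+1)^{27}e^{-nt}$. A union bound proves the first claim. By the Borel–Cantelli lemma, there are almost surely only finitely many reports.

If the triple does not split, Theorem II.1 provides a $3\times3\times3$ grid with $I(P;Q;R)\ne0$. Its cuts may be taken in $[0,1]$. Round them up to multiples of $1/L$. By the Glivenko–Cantelli theorem and right continuity of the distribution function, the resulting empirical tables converge almost surely to the table of that grid. Hence $\liminf T_n>0$. ∎

### C. More Than Three Variables

For $d$ discrete variables, the analogue of (1) is

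$$
I(P_1;\dots;P_d)=\sum_{\emptyset\ne T\subset\{1,\dots,d\}}(-1)^{|T|-1}H(P_i:i\in T).
$$

If nonadjacent bins may be merged, a much shorter argument applies in every dimension.

**Proposition IV.4.** *Let $d\ge2$, and suppose that none of $X_1,\dots,X_d$ has atoms. Then $I(1_{A_1}(X_1);\dots;1_{A_d}(X_d))=0$ for all finite unions of intervals $A_1,\dots,A_d$ if and only if the variables can be divided into two nonempty independent groups.*

*Proof of Proposition IV.4.* If there are two independent groups, each entropy is a sum of one term for each group, and the alternating sum cancels.

For the converse, we may assume uniform marginals. Put $M(f_1,\dots,f_d)=\mathbb E\prod_if_i(X_i)$. For $s\in\{0,1,*\}^d$, obtain $M_s$ from $M$ by replacing $f_i$ with $1-f_i$, $f_i$ or $1$, according as $s_i$ is $0$, $1$ or $*$. The hypothesis says that

$$
\sum_s(-1)^{\#\{i:\,s_i=*\}}\,\phi(M_s)=0 \tag{10}
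$$

when the $f_i$ are indicators of finite unions of intervals. Every step function with values in $[0,1]$ is a weak-$*$ limit of such indicators in $L^\infty[0,1]$, and $M$ is weak-$*$ continuous in each argument separately. Passing to the limit one argument at a time extends (10) to these step functions.

Suppose that there are no two independent groups. Choose a grid whose table has the same property, and regard the $M_s$ as polynomials in the values of the $f_i$ on its bins. The polynomial $M$ is homogeneous of degree one in each $f_i$. A factorization would separate the $f_i$ into two groups and make these groups independent. So $M$ is irreducible over $\mathbb C$.

Moreover, $M$ divides no other $M_s$. Indeed, taking $f_i=1$ when $s_i=1$ and $f_i=0$ otherwise gives $M=0$ and $M_s=1$.

There is therefore a complex point at which $M=0$, $\nabla M\ne0$, and no other $M_s$ vanishes. Continue (10) analytically to a point nearby, through the connected set $\{\prod_sM_s\ne0\}$. A small loop around $\{M=0\}$ changes the left side by $2\pi\mathrm{i}M\neq0$, a contradiction. ∎

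## V. Conclusion

Generalized mutual information can vanish by cancellation on a single grid, and even on all uniform grids. When one variable has no atoms, it vanishes on all $3\times3\times3$ grids only if one variable is independent of the other two. The three-variable MIC, taken in absolute value, thus satisfies the natural analogue of Rényi's independence axiom, while its uniform version does not.

Our argument is qualitative and gives no lower bound on $\mathrm{MIC}_3$ in terms of the distance from splitting. We also do not know whether interval grids suffice in Proposition IV.4 when $d\ge4$.
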